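# Randomized algorithms for the convex time cost tradeoff problem: Strongly polynomial O(n^{2.53}) time for quadratic crashing costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A project with $n$ activities and $m$ precedence constraints is to be shortened by $D$ time units at least cost. The cost of each activity is a convex, strictly decreasing function of its duration. Hochbaum (2016) stated a bound of $O(n\log D)$ minimum cut computations for this problem. We give faster Monte Carlo algorithms in the unit cost arithmetic model.

For piecewise quadratic costs with $O(n)$ pieces in total and arbitrary real data, we find an exact optimum in strongly polynomial time $O(n^{2.53})$. Végh's strongly polynomial algorithm gives $O((m+n)^4\log n)$ for this case. For general convex costs given by an evaluation oracle, and integer durations with polynomially many bits, the time is $O(n^{2+\varepsilon}+n^{1+\varepsilon}\log D)$ for every fixed $\varepsilon>0$. Thus the number of precedence constraints no longer multiplies $\log D$. Neither bound depends on the size of the costs.

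**Keywords:** Project management; Time–cost tradeoff; Convex costs; Strongly polynomial algorithm

## 1. Introduction

In the time–cost tradeoff problem, TCTP, each activity $j$ of a project can be given any duration between a minimum $\underline d_j\ge0$ and a normal value $d_j$. Its cost $f_j$ is convex and strictly decreasing on this interval. The activities are subject to precedence constraints, and with normal durations the project takes time $T^0$. The task is to meet an attainable deadline $T^*=T^0-D$ at least cost. We write $n$ for the number of activities and $m\le n^2$ for the number of precedence constraints.

Fulkerson (1961) and Kelley (1961) solved the linear problem by network flows, and Phillips and Dessouky (1977) solved it by a pseudo-polynomial sequence of minimum cuts. Hochbaum (2016, Theorem 4.1) stated the bound $O(nT(n,m)\log D)$ for linear and convex costs, where $T(n,m)$ is the time for one minimum cut. An erratum (Hochbaum, 2023) reports an error in that algorithm, found by Megow and Simon, and replaces it by a proximity-scaling algorithm. We use neither version.

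Better bounds follow from the flow literature. Ahuja, Hochbaum, and Orlin (2003) solve the integer convex problem in time $O(nm\log(n^2/m)\log(nT^0))$. The linear problem with polynomially bounded integer data takes almost linear time (Chen et al., 2022; van den Brand et al., 2023), and a recent preprint gives near-linear time (arXiv:2612.21496). Chen et al. (2022) also approximate convex flows to high accuracy, given self-concordant barriers and data of bounded magnitude.

For arbitrary data, Orlin (1993) solves the linear problem in strongly polynomial time $O(n\log n\,(m+n\log n))$. General convex costs admit no strongly polynomial algorithm (Hochbaum, 1994), but quadratic costs do. Végh (2016) solves separable convex quadratic flow problems on $M$ arcs in time $O(M^4\log M)$, and the piecewise quadratic TCTP with $O(n)$ pieces is dual to such a problem with $M=O(m+n)$. Cui, Li, and Miao (2026) extend strong polynomiality to more general constraint matrices.

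Our main contribution is a randomized algorithm for two settings.

* In the *quadratic case* the costs are piecewise quadratic with $O(n)$ pieces in total, and all data are real. The algorithm is strongly polynomial and takes time $O(n^{2.53})$, or $O(n^{2+\varepsilon})$ if all pieces are linear (Theorem 4.2).
* In the *oracle case* the durations and the deadline are integers, $\log T^0\le n^{O(1)}$, and an oracle returns the real value of $f_j$ at an integer. The time is $O(n^{2+\varepsilon}+n^{1+\varepsilon}\log D)$ (Theorem 4.1).

The algorithm locates the optimal event times with increasing precision. A precedence constraint matters only while the times of its two events cannot be told apart. Among such events we replace most constraints by constraints through a random *hub* event. The sparser problem predicts the optimum until many events have separated, and the total amount of separation is $O(n\log n)$.

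Several ingredients come from earlier work. The proximity argument is that of Cook, Gerards, Schrijver, and Tardos (1986) and Hochbaum and Shanthikumar (1990). Skipping scales by solving a linear system for a guessed set of tight constraints follows Végh (2016), and the lazy update of its inverse follows Sankowski (2004). Our inner routine draws on the minimum ratio cycle method of Chen et al. (2022, 2024), the contractions of Orlin (1993), the edge sampling of Bernstein, Probst Gutenberg, and Saranurak (2021), and the entropic barrier of Bubeck and Eldan (2015).

### 1.1. Paper organization

Section 1.2 gives the formulation and the cited tools. Section 2 solves convex problems of polynomial range in almost linear time, for arbitrary real costs. Section 3 uses this to improve an approximate schedule whose error is unknown. Section 4 introduces hubs and proves the two main theorems. Section 5 compares the bounds with earlier ones.

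### 1.2. Preliminaries and notations

Arithmetic operations, comparisons, oracle calls and draws of random integers with $O(\log n)$ bits have unit cost. Integer parts are taken only of polynomially bounded ratios, by binary search. "With high probability" means with probability at least $1-n^{-c}$, for any fixed $c$. A routine that exceeds its time bound is stopped. Throughout, $\varepsilon>0$ is an arbitrarily small constant, $n$ is large, $\log D$ means $\max\{1,\log_2D\}$, and $\|\cdot\|$ is the maximum norm.

For a vector $p$ on the nodes of a graph and $e=(u,v)$, let $t_e(p)=p_v-p_u$. We consider problems on $N$ nodes, with a root node $0$, of the form

$$\min\ F(p)=\sum_{e\in E_2}f_e(t_e(p))\quad\text{subject to}\quad p_0=0,\quad s_e(p):=c_e+t_e(p)\ge0\ \ (e\in E_0\cup E_1).\tag{1}$$

The functions $f_e$ are convex on $\mathbb R$, and $c_e=0$ on $E_0$. Members of $E_0\cup E_1$ are *arcs* and members of $E_2$ are *cost edges*. An arc is *tight* at $p$ if $s_e(p)=0$.

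By submodularity, the optimal solutions of (1) form a lattice. Its least element, which exists if the feasible set is nonempty and bounded, will be called *the optimum*. It minimizes $(F(p),\sum_vp_v)$ lexicographically. By convexity, it is unchanged when we delete constraints that are not tight at it, or add constraints that it satisfies.

**Formulating the TCTP.** Take a start node and a finish node for each activity, joined by a cost edge. The precedence constraints form $E_0$. The arcs of $E_1$ state that $0\le p_v\le T^*$ for all $v$, and that the duration of activity $j$ lies in $[0,d_j]$. In the oracle case $f_j$ is interpolated linearly between integers. We extend $f_j$ by a constant to the right of $d_j$, and with slope $-U$ to the left of $\underline d_j$. Here $U$ exceeds the sum of the absolute right slopes of the $f_j$ at $\underline d_j$.

**Observation 1.** No optimal solution has a duration below its minimum.

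*Proof.* Suppose $p$ violates the minimum on the activity $(u,v)$. Let $\bar p$ be a schedule that respects all minimum durations and the deadline, and let $z=\bar p-p$. Then $z_v>z_u$. Raise $p$ slightly on $\{x:z_x\ge z_v\}$, and translate so that $p_0=0$. Each difference that changes moves towards its value at $\bar p$, so feasibility is kept. The activity $(u,v)$ saves cost at rate $U$, and the activities that shorten add cost at a smaller total rate. □

In the quadratic case we also cut $[0,d_j]$ at the breakpoints. The activity becomes a series of cost edges, one per piece, each confined by two arcs of $E_1$ between $0$ and the width of its piece. By convexity this is equivalent, and now $f_e(t)=\frac12a_et^2+b_et$ with $a_e\ge0$.

In both cases $N=O(n)$, $|E_1|=O(N)$ and $|E_2|\le N$. An *instance* $I$ is this problem with $E_0$ replaced by any set of distinct arcs with $c_e=0$. Every instance is bounded, and is feasible at $p=0$. We write $p^I$ for its optimum. An *estimate* for $I$ is a pair $(q,\rho)$ with $q_0=0$ and $\|q-p^I\|\le\rho$. The number $\rho$ is its *radius*.

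**Lemma 1.1.** *In a problem of the form (1), change each $c_e$ by at most $\delta$, and replace any of the $f_e$ by their linear interpolations on grids of spacing $\delta$. If both problems have optima, $p$ and $p'$, then $\|p-p'\|\le N\delta$.*

*Proof.* Otherwise the sorted entries of $z=p'-p$ have a gap larger than $\delta$. Let $S$ be the set of nodes above it. An arc leaving $S$ has smaller slack at $p'$ in the new problem than at $p$ in the old one, and the reverse holds for an arc entering $S$. Hence $p+\beta\mathbf1_S$ and $p'-\beta\mathbf1_S$ satisfy their respective arc constraints for small $\beta>0$.

A cost edge entering $S$ has $t_e(p')>t_e(p)+\delta$. So the slope of the old function just right of $t_e(p)$ is at most that of the new function just left of $t_e(p')$. Edges leaving $S$ are symmetric. The sum of the two objective values therefore does not increase, and both moved points are optimal. After translating the root to $0$, one of them lies below the corresponding least optimal solution, a contradiction. □

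**Cited tools.** Facts 1–3 are deterministic. They concern graphs with at most $M$ edges and integer data bounded by $M^{O(1)}$, and $\gamma=M^{o(1)}$ is a common bound. Lengths $\ell_e$ are positive and undirected.

**Fact 1** (van den Brand et al., 2023, Theorem 1.1). A minimum cost flow on $k\le M^{O(1)}$ edges can be found in time $kM^{o(1)}$.

**Fact 2** (Kyng, Meierhans, and Probst Gutenberg, 2024, Theorem 1.1 and Section 4.3). Let a graph $G$ of maximum degree three undergo edge insertions and deletions, and let nodes enter and leave a terminal set $A$. One can maintain a graph $H$ with $A\subseteq V(H)\subseteq V(G)$ and size at most $\gamma(|A|+1)$, such that $\operatorname{dist}_G\le\operatorname{dist}_H$ on $V(H)$ and $\operatorname{dist}_H\le\gamma\operatorname{dist}_G$ on $A$. Initialization takes time $\gamma M$, and an update takes worst-case time $\gamma$.

Rounding up and capping the lengths of $H$ makes them polynomially bounded integers.

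**Fact 3** (Chen et al., 2024, Section 3). Let the edges also have weights $\tau_e$. For a walk $P$, let $\ell(P)$ be the sum of the lengths of its traversals, and $\tau(P)$ the sum of their weights, signed by direction. Under edge insertions and deletions one can maintain a closed walk whose ratio $\tau(P)/\ell(P)$ is at least $1/\gamma$ times the largest ratio of a cycle. Initialization takes time $\gamma M$, and an update takes amortized time $\gamma$. The walk consists of at most $\gamma$ single edges and paths in a maintained forest of edge copies.

With dynamic trees (Sleator and Tarjan, 1983) on that forest, we can compute $\tau(P)$ and $\ell(P)$, and draw a traversal with probability proportional to its length, in time $M^{o(1)}$.

**Fact 4** (Bunch and Hopcroft, 1974; Le Gall and Urrutia, 2018). A nonsingular $k\times k$ matrix can be inverted in time $O(k^{2.38})$. A matrix product with dimensions $N$, $N$ and $N^{0.529}$, in any order, takes time $O(N^{2.058})$.

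## 2. The grid problem

A *grid problem* is given by a connected graph with at most $M$ nodes and edges. Each edge has an interval $I_e\subseteq[-R,R]$ with integer ends, where $R=M^{O(1)}$. It also has a real valued convex function $f_e$ on $I_e$, linear between integers and given by an oracle. We minimize $F(y)=\sum_ef_e(t_e(y))$ subject to $y_0=0$ and $t_e(y)\in I_e$. We assume feasibility. The optimum $y^*$ is integral by total unimodularity. Write $t^*_e=t_e(y^*)$.

We may assume that $y^*$ is the only optimal solution. To arrange this, join the root to every node by an edge with infinitesimal positive linear cost. Cost values will only be added, multiplied by rationals and compared, so they can be stored as lexicographically ordered pairs. We may also assume maximum degree three, by splitting nodes with edges whose interval is $\{0\}$.

### 2.1. Maintaining a routing plan

For a demand vector $b$ with sum zero, let $W(b)$ be the least cost of routing $b$ with undirected lengths $\ell$ and no capacities. By duality,

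$$W(b)=\max\{b^\top z:\ |t_e(z)|\le\ell_e\text{ for all }e\}.$$

A *plan* is a list of shipments $(u,v,a,\lambda)$ with $a>0$, $\lambda\ge\operatorname{dist}(u,v)$ and $\sum a(\mathbf1_v-\mathbf1_u)=b$. Its cost is $\sum a\lambda$. A *tick* changes at most a constant number of lengths and demands.

**Lemma 2.1.** *Fix $d$, and let lengths and demands be integers bounded by $M^{O(1)}$. A plan can be maintained through $M^{1+1/d}$ ticks, deterministically, in total time $M^{1+3/d+o(1)}$. After all but $O(M\log M)$ ticks its cost is at most $\Gamma W(b)$, where $\Gamma=M^{o(1)}$.*

*Proof.* Let $\Lambda=\lceil M^{1/d}\rceil$ and $T_i=\Lambda^{d-i}$. Level $i=0,\dots,d$ holds a graph $H_i$, a demand $b_i$, a terminal set $A_i$ and a flow $x_i$ in $H_i$. The part $b_{i+1}$ of $b_i$ that $x_i$ leaves unrouted is supported on $A_i$. Here $H_0=G$ and $b_0=b$, and $H_{i+1}$ is the graph of Fact 2 for $G$ and $A_i$.

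At each tick the levels are processed in order. When an edge of $H_i$ changes, its flow is dropped and its ends join $A_i$. When an entry of $b_i$ changes, that node joins $A_i$. Let $V_i$ be the least cost of a flow in $H_i$ that meets $b_i$ outside $A_i$. Every $T_i$ ticks we replace $x_i$ by such a flow, using Fact 1. Every $\Lambda T_i$ ticks we *reset* the level, which means emptying $A_i$ before this computation. Level $d$ is reset at every tick. So $b_{d+1}=0$, and the flows together form a plan.

If level $i<d$ is not reset at a tick, then no earlier level is recomputed at that tick. By induction on $i$, such a tick causes $O(\gamma^i)$ changes to $H_i$, $b_i$ and $A_i$. Hence $|A_i|\le\Lambda T_iM^{o(1)}$, and each $H_i$ has size at most $\Lambda^2T_iM^{o(1)}$. The amortized time per tick is $\Lambda^2M^{o(1)}$.

Between resets $V_i$ does not increase, because all changes occur inside the growing set $A_i$. It is a nonnegative integer bounded by $M^{O(1)}$, as $d$ is fixed. Thus, of the periods of $T_i$ ticks between two resets, only $O(\log M)$ see $V_i$ fall below half its starting value. Over all levels these periods contain $O(\Lambda^d\log M)=O(M\log M)$ ticks.

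At every other tick, $\operatorname{cost}(x_i)\le2V_i\le2\gamma W(b_i)$ for all $i$. Therefore $W(b_{i+1})\le W(b_i)+\operatorname{cost}(x_i)\le3\gamma W(b_i)$, and $\Gamma=(3\gamma)^{d+1}$ suffices. □

A shipment $(u,v,a,\lambda)$ is turned into a walk as follows. Keep a second copy of the structure of Fact 3, with all weights zero. Temporarily insert an edge $(v,u)$ of length $\lambda$ and weight $1$. Some cycle has ratio at least $1/(2\lambda)$. So the returned walk has an integer weight $k\ge1$ and length at most $2\gamma\lambda k$. Its traversals of original edges carry $k$ units from $u$ to $v$.

### 2.2. Densities on the edges

The algorithm keeps a probability density for each unknown $t_e^*$. Its parameters are a large fixed power $X$ of $M$ and

$$\theta=\frac1{16MX},\qquad Q=M^3RX,\qquad \eta=\frac1{32\gamma\Gamma},\qquad \alpha=\frac{\eta}{(c_2+1)\gamma},$$

where $c_2$ is the absolute constant in (3) below.

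An edge is *free* or *frozen*. A free edge has a log-concave density $\pi_e$ on $I_e$, initially uniform. It also has a center $\tau_e$ and a length $\ell_e$, chosen so that $\xi=(t-\tau_e)/\ell_e$ satisfies

$$|\mathbb E\,\xi|\le\alpha,\qquad 5\le\mathbb E|\xi|\le6\qquad(t\sim\pi_e).$$

The positive and negative parts of $\xi$ then have means at least $2$. Hence $\tau_e\pm2\ell_e\in I_e$ and $\mathbb E(\pm\xi-1)^+\ge1$. By the standard bounds for log-concave densities on the line (Lovász and Vempala, 2007, Section 5), there is an absolute constant $c_1$ with

$$\pi_e(t)\le(c_1/\ell_e)\,e^{-|\xi|/c_1}.\tag{2}$$

An edge is frozen, permanently, when $I_e$ is a single point or $\ell_e<1/X$. Then $\tau_e$ is set to that point or rounded to the nearest integer, respectively, and $\ell_e:=\theta$. All centers and lengths passed to the data structures are multiples of $\theta$. The state is *sound* if $t_e^*\in I_e$ on free edges and $t_e^*=\tau_e$ on frozen edges.

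To *tilt* a free edge by $\psi$ is to multiply $\pi_e$ by $e^{-\alpha\psi(\xi)}$ and normalize. We use only $\psi=\pm\xi$ and $\psi=(\pm\xi-1)^+$, which preserve log-concavity. Tilting a frozen edge does nothing. Let $\xi_e^*=(t_e^*-\tau_e)/\ell_e$. A tilt changes $-\ln\pi_e(t_e^*)$ by $\alpha\psi(\xi^*_e)+\ln\mathbb Ee^{-\alpha\psi}$. By (2) the last term is at most $-\alpha\mathbb E\psi+O(\alpha^2)$. For the two kinds of tilt the change is thus at most

$$\pm\alpha\xi_e^*+c_2\alpha^2\qquad\text{and}\qquad\alpha(\psi(\xi_e^*)-1)+c_2\alpha^2.\tag{3}$$

There will be polynomially many tilts, so all densities and the slopes of their logarithms are at most some $Y=M^{O(1)}$.

The numbers $\tau_e,\ell_e$ can be recomputed in time $M^{o(1)}$. Up to a constant, $-\ln\pi_e$ is a sum of linear and hinge terms, which we store in a search tree. Binary search locates the interval on which it is within $1$ of its minimum. If this interval has length $h$, the density decays exponentially on the scale $h$ outside it. Since the density is unimodal, Riemann sums of mesh $\alpha^2h$ over a window of length $h/\alpha$ give its mean and mean deviation within $O(\alpha^2h)$. The exponentials are approximated by Taylor series.

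For a free edge, let $g_e$ be a slope of $f_e$ at $\tau_e$, and put

$$r_e(t)=f_e(t)-f_e(\tau_e)-g_e(t-\tau_e),\qquad C_e=\max r_e(\tau_e\pm\ell_e),\qquad C=\sum_{e\text{ free}}C_e.$$

Let $\psi_e=(\pm\xi-1)^+$, with the sign that attains $C_e$. By convexity $r_e\ge C_e\psi_e$.

Choose a representative in each component of the frozen edges. The demand $b$ is zero off the representatives. At a representative it is the sum of $g_e$ over the free edges entering the component, minus the sum over those leaving it.

**Lemma 2.2.** *Suppose the state is sound, and $y$ satisfies $y_0=0$ and $|t_e(y)-\tau_e|\le\eta\ell_e$ for all $e$. Then*

$$b^\top(y^*-y)+\sum_{e\text{ free}}r_e(t_e^*)\le-\tfrac14W(b)+\tfrac12C.\tag{4}$$

*Moreover, $\|b\|_1+C>0$ unless the frozen edges connect all nodes.*

*Proof.* Let $z$ attain $W(b)$. Let $y'$ agree with $y-z/4$ on the representatives and have $t_e(y')=\tau_e$ on all frozen edges. These equations are consistent because $y^*$ satisfies them. The vectors $y'$ and $y-z/4$ differ by at most $M\theta$. On a free edge, therefore,

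$$|t_e(y')-\tau_e|\le(\eta+\tfrac14)\ell_e+2M\theta\le\ell_e/2.$$

So $y'$ is feasible up to translation, and $r_e(t_e(y'))\le C_e/2$. Now (4) follows from

$$0\ge F(y^*)-F(y')=b^\top(y^*-y+z/4)+\sum r_e(t_e^*)-\sum r_e(t_e(y')).$$

If $b=0$ and $C=0$, this identity shows that $y'$ is optimal, and so is any small shift of one component. By uniqueness there is then only one component. □

The real numbers $b_v$ and $C_e$ are rounded relative to a unit $\mu$. Let $\hat C_e=\lfloor C_e/\mu\rfloor$ and $\hat C=\sum\hat C_e$. For $v\ne0$ let $\hat b_v$ be $b_v/\mu$ rounded towards zero, and let $\hat b_0$ make the sum zero. We maintain a plan for $\hat b$ by Lemma 2.1, with at least one tick per iteration.

**Procedure Grid.**

**Step 0** Initialize the densities, freeze the edges whose interval is a point, and set $\mu:=\infty$.

**Step 1** If the frozen edges connect all nodes, output the vector they determine.

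**Step 2** If the walk $P$ of Fact 3 has $\tau(P)\ge\eta\ell(P)/\gamma$, draw a traversal of $P$ with probability $\ell_e/\ell(P)$. Tilt its edge by $+\xi$ if the traversal is forward and by $-\xi$ otherwise, and go to Step 4.

**Step 3** If $\|b\|_1+C<Q\mu/2$, *rescale* by setting $\mu:=(\|b\|_1+C)/Q$. Let $Z=\hat C+2\gamma\sum a\lambda$, where the sum is over the plan. Make one of the following choices.

* With probability $\hat C_e/Z$, tilt $e$ by $\psi_e$.
* With probability $2\gamma a\lambda/Z$, turn the shipment $(u,v,a,\lambda)$ into a walk, of weight $k$. Draw at most one traversal of an original edge, each with probability $\ell_e/(2\gamma\lambda k)$, and tilt as in Step 2.

**Step 4** If a free edge $e$ was just tilted for the first time since a rescaling, shrink $I_e$ to the convex hull of its integers with $r_e(t)\le4MRQ\mu$. Here $r_e$ is as it was at the latest rescaling. Condition $\pi_e$ on the new interval, unless this is a point. In all cases update the tilted edge, freeze it if required, and go to Step 1.

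### 2.3. The complexity of the procedure

**Theorem 2.1.** *The optimum of a feasible grid problem can be found in time $O(M^{1+\varepsilon})$, with probability at least $1-M^{-c}$ for any fixed $c$.*

*Proof.* Fix $d>3/\varepsilon$. Stop the procedure after $S=\lceil M^{1+1/(2d)}\rceil$ iterations. For the analysis, also stop it at the first *wrong freeze*, one with $\tau_e\ne t_e^*$.

*Soundness.* When Step 3 is reached, no cycle has ratio above $\eta$. The difference constraints of Lemma 2.2 then have a solution $y$, and $\|y-y^*\|\le3MR$. At a rescaling, (4) gives $r_e(t_e^*)\le4MRQ\mu$. So Step 4 never removes $t_e^*$ from $I_e$.

*Time.* After $I_e$ has been shrunk, the old function $r_e$ lies between $0$ and $4MRQ\mu$ on it. Also $\tau_e\pm2\ell_e\in I_e$ and $\ell_e\ge1/X$ while $e$ is free. So until the next rescaling, $C_e$ and the change in $g_e$ are at most $M^{O(1)}\mu$. Merging components does not increase $\|b\|_1$. Hence $\hat b$ and $\hat C$ are polynomially bounded.

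Each iteration creates $O(1)$ new values $b_v$ or $C_e$. A rescaling has to round again only the values of magnitude at least $\mu$, which a heap supplies. At that moment all values are at most $Q\mu$, and $\mu$ at least halves from one rescaling to the next. So each value is rounded $O(\log M)$ times. There are $O(S\log M)$ ticks, and the total time is $M^{1+3/d+o(1)}$.

*Progress.* Let $\Phi=\sum_e\ln(Y/\pi_e(t_e^*))$, summed over the edges that start with a density. A frozen edge keeps its last density. Every term is nonnegative, and initially $\Phi=O(M\log M)$. Conditioning does not increase $\Phi$.

The signed sum of the $t_e^*$ around a closed walk is zero, and frozen edges have $\xi^*_e=0$. By (3), Step 2 therefore changes $\Phi$ in expectation by at most $-\alpha\eta/\gamma+c_2\alpha^2=-\alpha^2$.

For Step 3, divide (4) by $\mu$ and use $r_e\ge C_e\psi_e$. Since $\|\hat b-b/\mu\|_1\le2M$ and $\hat C\ge C/\mu-M$, rounding causes errors of $O(M^2R)$. Distinct representatives are at distance at least $1/X$, so $W(b/\mu)+C/\mu\ge Q/(4X)=M^3R/4$. The errors are thus absorbed, and

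$$\hat b^\top(y^*-y)+\sum_e\hat C_e(\psi_e(\xi_e^*)-1)\le-\tfrac18\big(W(\hat b)+\hat C\big).\tag{5}$$

Along the walk of a shipment, the signed sum of $t_e^*-\tau_e$ is at most

$$k\big((y^*-y)_v-(y^*-y)_u\big)+2\gamma\lambda k\eta.$$

Each of its traversals is chosen with overall probability $a\ell_e/(kZ)$. By (3) and (5), the expected change of $\Phi$ in Step 3 is at most

$$-\frac{\alpha(W(\hat b)+\hat C)}{8Z}+\alpha\eta+c_2\alpha^2.$$

If the plan costs at most $\Gamma W(\hat b)$, the first term is at most $-2\alpha\eta$ and the total is at most $-\alpha^2$. Otherwise the total is at most $1-\alpha^2$. By Lemma 2.1 this second case occurs $O(M\log M)$ times in every run.

Summing up to the stopping time $s$ gives

$$\mathbb E\,\Phi_s+\alpha^2\,\mathbb E\,s=O(M\log M).$$

Since $\alpha=M^{-o(1)}$, the limit $S$ is reached with probability at most $1/2$. Just before a wrong freeze, $|t_e^*-\tau_e|\ge1/2$ and $\ell_e<1/X$, so (2) gives $\Phi_s=\Omega(X)$. A wrong freeze therefore has probability $O(M\log M/X)$. Without one, any output equals $y^*$. Making $O(\log M)$ attempts proves the theorem. □

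## 3. Refining an approximate schedule

Let $K=8N$ and $K_1=8N^2K^2$. To *probe* an instance $I$ at a point $q$ with trial radius $\Delta$, put $\delta=\Delta/K_1$ and substitute $p=q+\delta y$. Relax each arc to $t_e(y)\ge-\lceil s_e(q)/\delta\rceil$, interpolate the costs at the integers, and add the box $\|y\|\le3K_1$. An arc with $|s_e(q)|>7K_1\delta$ is redundant or shows infeasibility. What remains is a grid problem, to which we apply Theorem 2.1.

The probe *succeeds* if it yields a feasible $y$ with $\|y\|\le2K_1$. The box is then not tight. Lemma 1.1 shows that, with high probability:

* a successful probe gives the estimate $(q+\delta y,\,N\delta)$;
* the probe succeeds whenever $\Delta\ge\|q-p^I\|$.

Put $\rho_0=NK^2$ in the oracle case and $\rho_0=0$ in the quadratic case. In the oracle case all points will be integral.

**Lemma 3.1.** *Given an instance $I$ with $M$ arcs and a point $q$, a procedure $\mathrm{Refine}(I,q)$ finds, with high probability and in time $O(M^{1+\varepsilon})$, an estimate of radius at most $\max\{\|q-p^I\|,\rho_0\}/K^2$. In the oracle case $q$ is assumed to have $n^{O(1)}$ bits.*

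*Proof.* Write $x=\|q-p^I\|$. Take a sorted list of trial radii whose largest member exceeds $\|q\|+T^*$. Binary search finds a member $\Delta$ that succeeds, and that is either first in the list or preceded by a failure. Any smaller member is then less than $x$.

In the oracle case use the list $K_12^i$, $i\ge0$. Then $\Delta\le\max\{2x,K_1\}$, which gives the claim.

In the quadratic case use the nonzero numbers $N|s_e(q)|$ together with $\|q\|+T^*+1$. Let $q'$ be the point returned for $\Delta$. If $\|q'-q\|\ge\Delta/(4N)$, then $x\ge\Delta/(8N)$ and we are done. Otherwise $x<\Delta/(2N)$. Call an arc *near* if $N|s_e(q)|<\Delta$. A near arc has $s_e(q)=0$ or $|s_e(q)|<x/N$. Every other arc has $s_e(q)>2x$ and is not tight at $p^I$.

*The error is approximately a cut ratio.* Call a node set $S$ *closed* if no near arc leaves it. Let $g(S)$ be the derivative of $F$ at $q$ in the direction $\mathbf1_S$. Let $a(S)$ be the largest $a_e$ on a cost edge crossing $S$, or $0$ if there is none. For closed $S$ the direction $\mathbf1_S$ is feasible at $p^I$, so the derivative there is nonnegative. Hence

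$$g(S)\ge-2Nx\,a(S).\tag{6}$$

If $x>0$, the sorted entries of $p^I-q$ have a gap larger than $x/N$. Let $S$ be the set above it. A near arc leaving $S$ would be violated at $p^I$, so $S$ is closed. No arc entering $S$ is tight at $p^I$. Both directions $\pm\mathbf1_S$ are thus feasible at $p^I$, and the derivative there is zero. It follows that $g(S)\le-a(S)x/N$. Also $a(S)>0$, since otherwise $p^I$ would not be the least optimal solution.

So $x=0$ exactly when no closed set has $g(S)<0$, and in that case we return $(q,0)$. Otherwise

$$x/N\ \le\ \lambda^*:=\max\{-g(S)/a(S):S\text{ closed},\ a(S)>0\}\ \le\ 2Nx.$$

Minimizing $g(S)$ plus nonnegative, possibly infinite, weights of crossing edges over closed sets is a grid problem: add a new root, and confine all other variables to $[0,1]$. We call this a *cut computation*. One of them decides whether $x=0$.

*Approximating the ratio.* Let $\mathcal A$ be the set of positive values $a_e$. For $a\in\mathcal A$ let

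$$\lambda_a=\max\{-g(S)/a:S\text{ closed},\ a(S)\le a\}.$$

Each $\lambda_a$ takes one cut computation, and $\lambda^*=\max_a\lambda_a$.

To *test* a set $\mathcal J\subseteq\mathcal A$ at $\lambda$, round each positive $a_e$ up to the next member of $\mathcal J\cup\{\infty\}$. Then make a cut computation with $\lambda$ times these weights. The minimum is negative if some $a\in\mathcal J$ has $\lambda_a>N\lambda$. Conversely, if the minimum is negative, then by (6) the minimizer has a crossing edge with $a_e>0$. Its largest rounded crossing value is a member $a\in\mathcal J$ with $\lambda_a>\lambda$, and the test reports it.

Start with $\lambda=\lambda_{\max\mathcal A}>0$. While the test of $\mathcal A$ is negative, perform the following round, which uses isolation by sampling (Valiant and Vazirani, 1986). For each $i=1,\dots,\lceil\log_2N\rceil+1$, test a random subset of density $2^{-i}$. Then replace $\lambda$ by the largest of $N\lambda$ and the values $\lambda_a$ of the reported members. On termination $\lambda^*/N\le\lambda\le N\lambda^*$.

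Let $\mathcal B=\{a:\lambda_a>\lambda\}$. If at most half of $\mathcal B$ has $\lambda_a>N\lambda$, the round halves $\mathcal B$. Otherwise take $i$ with $1/4<2^{-i}|\mathcal B|\le1/2$. With probability at least $1/16$, the sample meets $\mathcal B$ in exactly one member, and this member is among the $\lceil|\mathcal B|/2\rceil$ with largest $\lambda_a$. It is then reported, and again $\mathcal B$ is halved. So $O(\log N)$ rounds suffice with high probability.

Finally, $N^2\lambda$ lies between $x$ and $2N^4x$. Probe with this radius, and probe once more with the resulting estimate. The radius becomes at most $2N^4x/(8NK^2)^2\le x/K^2$. □

## 4. The hub algorithm

### 4.1. Measuring progress

For a point $p$ let $B_p(v,w)=\{u:|p_u-p_v|\le w\}$, and define

$$\Pi_p(w)=\sum_v\log_2|B_p(v,w)|+\begin{cases}\lfloor\log_2w\rfloor&\text{in the oracle case,}\\ |\{e\in E_1:s_e(p)\le w\}|&\text{in the quadratic case.}\end{cases}$$

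Each term is nondecreasing and right-continuous in $w$, and

$$\Pi_{p'}(w+2\|p-p'\|)\ge\Pi_p(w).\tag{7}$$

We also fix a *cutoff* function $\chi(p)\ge\rho_0$ with $|\chi(p)-\chi(p')|\le2\|p-p'\|$. It is chosen in Sections 4.4 and 4.5. Both $\Pi$ and $\chi$ are used only in the analysis.

**Definition 1.** For $\rho,L>0$, the *horizon* of an instance $I$ is

$$\omega_I(\rho,L)=\min\{w\ge\chi(p^I):\ \Pi_{p^I}(w)>\Pi_{p^I}(K\rho)-L\}.$$

Lemma 3.1 and $K=8N$ give the following.

**Observation 2.** If $\omega$ is a horizon of $I$ and $\|q-p^I\|\le4N\omega$, then $\mathrm{Refine}(I,q)$ has radius at most $\omega/(2K)$.

### 4.2. The hub instance

Let $(q,\rho)$ be an estimate for $I$ with $\rho>0$. Sort the nodes by $q$ and cut the list at every gap larger than $4\rho$. The parts are the *clusters*. In $p^I$ each cluster has diameter at most $4N\rho$, and different clusters are more than $2\rho$ apart.

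**Definition 2.** The *hub instance* $I'$ with parameter $L$ is obtained as follows. Delete the arcs of $E_0$ between different clusters. Call a node *out-heavy* if more than $2L$ remaining arcs of $E_0$ leave it, and *in-heavy* if more than $2L$ enter it. Delete every arc of $E_0$ from an out-heavy node to an in-heavy node. In each cluster choose a node $h$ uniformly at random. Add to $E_0$ an arc $(u,h)$ for each out-heavy $u$ and an arc $(h,v)$ for each in-heavy $v$ of that cluster, omitting loops and duplicates.

The hub instance has $O(NL)$ arcs.

**Lemma 4.1.** *Let $\omega=\omega_I(\rho,L)<\rho$. With probability at least $1/2$, $\|p^{I'}-p^I\|\le N\omega$.*

*Proof.* Write $p=p^I$. For $v$ in a cluster $S$ we have $B_p(v,\omega)\subseteq S\subseteq B_p(v,K\rho)$. Let $k(v)=|S\setminus B_p(v,\omega)|$. By Definition 1,

$$L>\sum_S\sum_{v\in S}\log_2\frac{|S|}{|S|-k(v)}\ge\sum_S\frac1{|S|}\sum_{v\in S}k(v).$$

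The right side is the expected sum of $k(h)$ over the hubs. So with probability at least $1/2$ every hub has $k(h)\le2L$. Assume this.

An out-heavy node $u$ then has a successor $v$ in $B_p(h,\omega)$, so $p_u\le p_v\le p_h+\omega$. Likewise $p_h\le p_v+\omega$ for every in-heavy $v$.

The arcs between clusters are not tight at $p$. Hence $p$ remains the optimum if we delete them from $I$ and add the hub arcs with $c_e=\omega$. Lowering these constants to $0$ moves the optimum by at most $N\omega$, by Lemma 1.1. The arcs from out-heavy to in-heavy nodes are now implied by the hub arcs, so the resulting problem is equivalent to $I'$. □

### 4.3. The L-stage

A *base step* takes an instance $I$ with $O(N)$ arcs and an estimate $(q,\rho)$ with $\rho>0$. It lists at most three points, one of which is within $4N\omega_I(\rho,1)$ of $p^I$. Base steps are given in Sections 4.4 and 4.5. The following procedure has an integer parameter $\Lambda$ and uses $J=\Theta(\log N)$ trials.

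**Procedure $\mathrm{Stage}_i(I,q,\rho)$.** Return as soon as $\rho=0$.

**Step 0** If $i=0$, apply Refine to the points of the base step and return the estimate of least radius. Otherwise perform Steps 1 and 2 a total of $\Lambda$ times, and return $(q,\rho)$.

**Step 1** Make $J$ independent trials. In each, build a hub instance $I'$ with parameter $\Lambda^{i-1}$ and compute $(q',\rho')=\mathrm{Refine}(I',q)$. Let $q''$ be the point returned by $\mathrm{Stage}_{i-1}(I',q',\rho')$. The result of the trial is $\mathrm{Refine}(I,q'')$.

**Step 2** Replace $(q,\rho)$ by the estimate of least radius among $(q,\rho)$, $\mathrm{Refine}(I,q)$ and the $J$ results.

A poor choice of hubs cannot invalidate an estimate, because each trial ends with a call to Refine on $I$ itself.

**Lemma 4.2.** *Let $1\le L\le N$, and let $(q,\rho)$ with $\rho>0$ be an estimate for an instance $I$ with $M$ arcs. With high probability, one can find an estimate of radius at most $\omega_I(\rho,L)/(2K)$ using $O(N^\varepsilon L)$ base steps and $O(N^\varepsilon(M+NL))$ further time.*

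*Proof.* We show by induction that $\mathrm{Stage}_i$ achieves this radius for $L=\Lambda^i$. For $i=0$ this is Observation 2.

Let $i\ge1$. Consider one pass through Steps 1 and 2, with $L=\Lambda^{i-1}$ and $\omega=\omega_I(\rho,L)$. We claim that it ends with radius at most $\omega/(2K)$. If $\omega\ge\rho$, then $\mathrm{Refine}(I,q)$ achieves this. Otherwise, by Lemma 4.1, with high probability some trial has $\delta:=\|p^{I'}-p^I\|\le N\omega$. In this trial $\rho'\le(N+1)\rho/K^2$, so $K\rho'+2\delta\le K\rho$. If $\rho'>0$, two applications of (7) give

$$\Pi_{p^{I'}}(\omega+2\delta)\ge\Pi_{p^I}(\omega)>\Pi_{p^I}(K\rho)-L\ge\Pi_{p^{I'}}(K\rho')-L.$$

Also $\omega+2\delta\ge\chi(p^{I'})$. Hence $\omega_{I'}(\rho',L)\le\omega+2\delta$, and by induction $\|q''-p^{I'}\|\le\omega+2\delta$. This last bound is immediate if $\rho'=0$. Therefore $\|q''-p^I\|\le\omega+3\delta\le4N\omega$, and Observation 2 proves the claim.

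Now let $\rho_1\ge\dots\ge\rho_{\Lambda+1}$ be the radii before and after the $\Lambda$ passes. Put $\omega_j=\omega_I(\rho_j,L)$, $\omega^*=\omega_I(\rho_1,\Lambda L)$ and $\Pi=\Pi_{p^I}$. If a radius is zero or some $\omega_j\le\omega^*$ with $j\le\Lambda$, we are done. Otherwise $w_j=\max\{K\rho_{j+1},\omega^*\}$ lies in $[\chi(p^I),\omega_j)$, so $\Pi(w_j)\le\Pi(K\rho_j)-L$ for each $j\le\Lambda$. Chaining these inequalities gives $\Pi(\omega^*)\le\Pi(K\rho_1)-\Lambda L$, contrary to Definition 1. This completes the induction.

For the given $L$, take a large constant $d$ and $\Lambda=\lceil L^{1/d}\rceil$, and run $\mathrm{Stage}_d$. There are $(\Lambda J)^{d-i}$ calls at level $i$. Each makes $O(\Lambda J)$ calls to Refine, on instances with $O(N\Lambda^i)$ arcs if $i<d$ and $O(M+NL)$ arcs if $i=d$. Lemma 3.1 gives the stated bounds. □

We call this computation an *$L$-stage*. By Definition 1, its output radius $\rho'$ satisfies

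$$\rho'=0,\qquad\text{or}\qquad K\rho'<\chi(p^I),\qquad\text{or}\qquad\Pi_{p^I}(K\rho')\le\Pi_{p^I}(K\rho)-L.\tag{8}$$

From now on $p^*$ is the optimum of the given project.

### 4.4. General convex costs

In the oracle case let $\chi=\rho_0$. Halving $w$ lowers $\Pi$ by at least $1$, so $\omega_I(\rho,1)\ge\rho$. The base step can therefore list $q$ alone.

**Theorem 4.1.** *Suppose the durations and the deadline are integers, $\log T^0\le n^{O(1)}$, and the convex, strictly decreasing costs are given by an evaluation oracle. For every fixed $\varepsilon>0$, an optimal integer schedule can be found with high probability in time*

$$O\big(n^{\varepsilon}\min\{\,n^2+n\log D,\ (m+n)\log D\,\}\big).$$

*Proof.* For the deadline $T^0$ the optimum is the earliest start schedule $q$ with normal durations. By Lemma 1.1, $(q,ND)$ is an estimate for the deadline $T^*$.

Repeat $N$-stages until $K\rho<\rho_0$. Initially $\Pi_{p^*}(K\rho)=O(N\log N+\log D)$, and this quantity is nonnegative until we stop. By (8) there are $O(\log N+(\log D)/N)$ stages. Each takes time $O(N^{2+\varepsilon})$. Alternatively, $O(\log D)$ calls to Refine reach the same radius, which gives the second bound.

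Now $\rho<K_1$, so the probe with $\delta=1$ succeeds. It involves no rounding, and hence returns $p^*$. □

### 4.5. Quadratic costs

A *relation* is an arc of $E_1$, or a pair of nodes $e=(u,v)$ with $s_e(p)=p_v-p_u$. Every arc of every instance is thus a relation. A forest $\mathcal F$ of relations is *regular* if, together with the cost edges that have $a_e>0$, it connects all nodes. In that case $F$ has a unique minimizer $q^{\mathcal F}$ subject only to $p_0=0$ and $s_e(p)=0$ for $e\in\mathcal F$.

**Lemma 4.3.** *Let $(q,\rho)$ be an estimate for $I$ with $\rho>0$. Suppose that $|s_e(q)|\le3\rho$ on $\mathcal F$, and that $\mathcal F$ connects the ends of every arc that is tight at $p^I$. Then $\mathcal F$ is regular, and $\|q^{\mathcal F}-p^I\|\le2N\omega_I(\rho,1)$.*

*Proof.* Small shifts of the components of $\mathcal F$ keep $p^I$ feasible. If $\mathcal F$ were not regular, some proper node set could be shifted in both directions at linear cost. Then $p^I$ would not be the least optimal solution. For the same reason of feasibility, $p^I$ minimizes $F$ subject to $s_e(p)=s_e(p^I)$ for $e\in\mathcal F$.

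Let $\sigma=\max_{\mathcal F}|s_e(p^I)|\le5\rho$, with $\sigma=0$ for an empty forest. Lemma 1.1, with each equation written as two arcs, gives $\|q^{\mathcal F}-p^I\|\le N\sigma$.

It remains to show that $\Pi_{p^I}(w)\le\Pi_{p^I}(K\rho)-1$ for $w<\sigma/2$. If $\sigma$ is attained by an arc of $E_1$, that arc is counted at $K\rho$ and not at $w$. If it is attained by a pair $(u,v)$, the balls of radius $w$ around $u$ and $v$ are disjoint. Both lie in the ball of radius $K\rho\ge2\sigma$ around either node. So for one of the two nodes the ball size at least halves. □

The point $q^{\mathcal F}$ solves the Lagrange equations of its minimization problem. We write them with $N-1$ slots for multipliers, an unused slot having the equation that its multiplier is zero. The matrix has order $2N-2$ and is nonsingular for regular $\mathcal F$. Adding or deleting a relation changes $O(1)$ entries of the matrix and of the right side. We keep all forests close to one whose inverse matrix is known.

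**The reference forest.** Let $\kappa=\lceil N^{0.529}\rceil$. Starting from the estimate $(0,T^*)$, the algorithm repeats $\kappa$-stages on the given project until the radius is zero. Let $(\bar q,\bar\rho)$ be the estimate at the start of a stage. An arc of $E_1$ is *live* if $|s_e(\bar q)|\le4\bar\rho$.

The *reference forest* $\mathcal F_0$ contains, for each cluster of $(\bar q,\bar\rho)$, the path of pairs through its nodes in order of their indices. It also contains a maximal set of live arcs that is acyclic when the clusters are contracted. An arc, once chosen, is kept while it is live. This forest connects the ends of all arcs tight at $p^*$, so it is regular by the argument of Lemma 4.3. We store its inverse matrix and the solution of its equations.

**Lemma 4.4.** *The reference forest undergoes $O(N\log N)$ changes in total.*

*Proof.* Each stage divides the radius by at least $K^2$. If a relation has $|s_e|\le4\bar\rho'$ at the new point, then $|s_e(p^*)|\le6\bar\rho'$, and so $|s_e(\bar q)|\le4\bar\rho$ at the old point. Hence clusters only split, and the set of live arcs only shrinks. The chosen arcs stay acyclic, and each enters and leaves at most once.

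When a cluster splits, the number of pairs that change is at most a constant times the number of nodes outside its largest part. A node is outside the largest part at most $\log_2N$ times. □

**The base step.** During a stage, let $\chi(p)$ be the maximum of $\|p-\bar q\|-\bar\rho$ and the $\kappa$-th largest value of $|s_e(p)|$ on $\mathcal F_0$. The latter is taken as $0$ if $|\mathcal F_0|<\kappa$.

Given $I$ and $(q,\rho)$, list $q$ and $\bar q$. Then form $\mathcal F$ as follows. Remove from $\mathcal F_0$ the relations with $|s_e(q)|>3\rho$. Extend the rest to a maximal forest, using arcs of $I$ that have $|s_e(q)|\le3\rho$ and both ends in one component of $\mathcal F_0$. If fewer than $\kappa$ relations were removed and $\mathcal F$ is regular, list $q^{\mathcal F}$ as well.

**Lemma 4.5.** *This is a valid base step, and it takes time $O(N\kappa)$.*

*Proof.* Let $\omega=\omega_I(\rho,1)\ge\chi(p^I)$. If $\|p^I-\bar q\|\ge2\bar\rho$, then $\|p^I-\bar q\|\le2\omega$, so $\bar q$ qualifies. If at least $\kappa$ relations were removed, each of them has $|s_e(p^I)|>\rho$. Then $\omega>\rho$, so $q$ qualifies.

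In the remaining case, every arc tight at $p^I$ has $|s_e(q)|\le2\rho$ and $|s_e(\bar q)|\le4\bar\rho$. It is live or lies within a cluster of $(\bar q,\bar\rho)$, so its ends lie in one component of $\mathcal F_0$. Hence $\mathcal F$ connects its ends, and Lemma 4.3 applies.

The components of $\mathcal F$ refine those of $\mathcal F_0$, so no more relations are added than removed. The two linear systems thus differ in $O(\kappa)$ entries. The Woodbury formula gives $q^{\mathcal F}$ from one inversion of order $O(\kappa)$ and $O(\kappa)$ columns of the stored inverse. The time is $O(\kappa^{2.38}+N\kappa)=O(N\kappa)$. □

**Theorem 4.2.** *Suppose the costs are convex, strictly decreasing and piecewise quadratic, with $O(n)$ pieces in total and arbitrary real data. An exact optimal schedule can be found with high probability in strongly polynomial time $O(n^{2.53})$. If all pieces are linear, the time is $O(n^{2+\varepsilon})$ for every fixed $\varepsilon>0$.*

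*Proof.* We count the stages using (8). Since $0\le\Pi\le O(N\log N)$, the third alternative occurs $O((N/\kappa)\log N)$ times.

Consider the second alternative. Since $\|p^*-\bar q\|\le\bar\rho$, at least $\kappa$ relations of $\mathcal F_0$ have $|s_e(p^*)|>K\rho'=8N\rho'$. Live arcs and pairs within a new cluster have smaller values, so all these relations leave $\mathcal F_0$. By Lemma 4.4 this too occurs $O((N/\kappa)\log N)$ times.

By Lemmas 4.2 and 4.5 and $m\le N^2$, the stages take total time

$$O\big(N^{\varepsilon}\,(N/\kappa)\,(N^2+N\kappa^2)\log N\big)=O(N^{2.529+\varepsilon}\log N).$$

The first inverse takes time $O(N^{2.38})$. After a stage with $k$ changes to $\mathcal F_0$, the Woodbury formula and Fact 4 update the inverse in time $O((1+k/\kappa)N^{2.058}+k^{2.38})$. By Lemma 4.4 these times sum to $O(N^{2.529}\log N)$. Taking $\varepsilon<0.001$ gives $O(n^{2.53})$.

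If all pieces are linear, take $\chi=0$ and use no reference forest. The base step takes a maximal forest of arcs with $|s_e(q)|\le3\rho$. By Lemma 4.3 this is a spanning tree, so $q^{\mathcal F}$ is found in time $O(N)$. By (8), $O(\log N)$ $N$-stages suffice.

It remains to bound the size of the numbers for rational input. The inverses and the points $q^{\mathcal F}$ are ratios of minors of the input data. Each call to Refine forms linear combinations of its point and the data. The coefficients are rationals of polynomial size built from the $a_e$, their reciprocals and numbers depending only on $N$. Over a common denominator, a call thus adds only polynomially many bits. There are polynomially many calls, so all numbers have polynomial size. □

## 5. Comparing the hub algorithm with earlier algorithms

The table assumes $m\ge n$ and the hypotheses of Theorems 4.1 and 4.2.

| Costs | Earlier bound | This paper |
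|---|---|---|
| Piecewise quadratic, real data | $O(m^4\log m)$, Végh (2016) | $O(n^{2.53})$ |
| Piecewise linear, real data | $O(n\log n\,(m+n\log n))$, Orlin (1993) | $O(n^{2+\varepsilon})$ |
| Convex oracle, integer durations | $O(nm\log(n^2/m)\log(nT^0))$, Ahuja et al. (2003) | $O(n^\varepsilon\min\{n^2+n\log D,\ m\log D\})$ |

With $T(n,m)=O(nm)$, the bound stated by Hochbaum (2016) is $O(n^2m\log D)$. The first and third rows improve on the earlier bounds by a polynomial factor at every density. The second does so when $m\ge n^{1+\beta}$ for a fixed $\beta>0$.

As an example, take $m=\Theta(n^2)$ and $\log D=\Theta(n)$. The repeated cuts bound is $O(n^5)$. Even a scaling algorithm that only read the network once per bit would need order $n^3$ operations. Theorem 4.1 gives $O(n^{2+\varepsilon})$, which is almost the time to read the network once.

## 6. Concluding remarks

The gains come from not treating all precedence constraints at every scale. The work spent on them is charged to the separation of event times, which totals $O(n\log n)$ however many scales the data span.

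The algorithms are Monte Carlo, whereas the earlier bounds in the table are deterministic. They use dynamic graph structures and fast matrix multiplication, and we make no claim about their practical speed. For linear costs with small integer data, the recent minimum cost flow algorithms remain at least as fast. We do not know whether the quadratic case can be solved in the time of a single matrix inversion.
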